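# On the Price of Forgetting the Workers in Convex Byzantine Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Byzantine SVRG protects the central node by storing running statistics of every worker. We ask what is lost if the node stores none of them and the workers report their own running sums, about which the Byzantine workers may lie. At accuracy $\gamma$, the loss is a factor $\Theta(\log^2(1/\gamma))$ in the Byzantine term of the complexity. We give a deterministic accelerated algorithm that pays only this factor and tolerates heterogeneous data. We prove that the factor is necessary when workers send linear combinations of their gradients through a robust aggregation rule. We also show that mini-batching and standard worker momentum lose a polynomial factor.**

***Index Terms*—Byzantine workers, Stochastic variance reduced gradient (SVRG), Robust aggregation, Acceleration, Lower bounds**

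## I. Introduction

When a model is trained by many workers, some of them may be Byzantine and send arbitrary vectors. Large lies are easy to reject. Small lies hide in the sampling noise, and their effect adds up over the iterations. A successful defense therefore has to use the past [5].

Byzantine SVRG [1] combines the gradient estimator of [3] with the filter of [2], which keeps the past at the central node. For each worker $i$, the node stores the sum $\Theta_i$ of its vectors and the sum $\Xi_i$ of their inner products with the iterates. A worker is expelled when $\Xi_i$, $\Theta_i$ or its current vector is far from the corresponding median. With $n$ workers, of which an $\alpha$-fraction is Byzantine, accuracy $\gamma$ takes $\tilde O(\frac1\gamma+\frac1{n\gamma^2}+\frac{\alpha^2}{\gamma^2})$ iterations.

The first two tests require a record of every worker, while the third needs no record. Honest workers could maintain their sums themselves, but a Byzantine worker could then rewrite its past in every message. *What does it cost to keep only the third test and take the workers' word for their sums?* We determine this cost up to constants, both for that test and for general robust aggregation rules.

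**Related Work:** Records at the central node are also used in [4]. Much of the later work instead applies a memoryless rule to worker momenta [5]–[7] or to variance reduced estimators [9], [10]. The convex rates in [9], [10] require smooth sample functions. Acceleration through inexact gradients is studied in [12].

Two works are closest to ours. In [8], random multilevel batch sizes give $\tilde O(\frac1\gamma+\frac{\rho+1/n}{\gamma^2})$ expected samples per worker for identically distributed workers, where $\rho$ is the robustness coefficient of the rule. That method is not accelerated, and its logarithms also multiply the $1/n$ term. In [11], methods that aggregate linear combinations of past gradients are studied as a class. For strongly convex problems with condition number $\kappa$, the stochastic terms of its upper and lower bounds differ by $\kappa^{3/2}$. To our knowledge, no earlier lower bound shows that this class has a worse dependence on the accuracy than the filter.

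Our algorithm borrows dyadic partial sums from differential privacy [13]–[15]. There the perturbations are independent and centered (see also [16]), whereas here they are adversarial. We also use the accelerated scheme of [17], the treatment of Hölder gradients in [18], and a pull toward earlier iterates in the spirit of [19]. The lower bound uses a resisting oracle [20] with smoothing [21]. Harmonic coefficients appear in [22] in a different lower bound, for the last iterate of SGD.

**Contributions:** Let $\Delta$ measure the error of the aggregation rule, as defined in (5). For the third test, $\Delta=\tilde\Theta(\alpha)$. For smooth convex $f$ and homogeneous workers, we show that the optimal number of stochastic vectors per worker is
$$T=\Theta\Big(\frac1{\sqrt\gamma}+\frac1{n\gamma^2}+\frac{\Delta^2\log^2(1/\gamma)}{\gamma^2}\Big).$$
The upper bound uses $O(1/\sqrt\gamma)$ messages per worker and $O(\log(1/\gamma))$ stored vectors per machine. The lower bound shows that aggregating self-reported sums is strictly weaker than the filter. Protocols with a single time scale, such as constant worker momentum, need $\Omega(\Delta^2\gamma^{-9/4})$ vectors. These results extend to Hölder gradients and nonsmooth functions. For strongly convex heterogeneous problems, we improve the stochastic terms of [11] by a factor $\sqrt\kappa$, up to logarithms.

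## II. System Model

There are $n$ workers and one central node. The unknown set $\mathcal G$ of honest workers has size at least $(1-\alpha)n$, where $0<\alpha<1/2$. The other workers may collude, and they know the objective and all messages.

**Problem Formulation:** We consider
$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1{|\mathcal G|}\sum_{i\in\mathcal G}f_i(x)\Big\}.\tag{1}$$
The function $f$ is convex and has a minimizer $x^*$ within distance $D$ of the initial point $x_0$. For some $\nu\in[0,1]$,
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu.\tag{2}$$
For $\nu=0$, $\nabla f$ may be a subgradient selection. We write $q=(1+3\nu)/2$.

In round $t=1,\dots,T$, the node names a point $y$ and each honest worker draws a vector $\zeta_{i,t}$. Given the past, these vectors are independent with means $\nabla f_i(y)$, and
$$\mathbb E\|\zeta_{i,t}-\nabla f_i(y)\|^2\le K^2,\qquad \frac1{|\mathcal G|}\sum_{i\in\mathcal G}\|\nabla f_i(y)-\nabla f(y)\|^2\le H^2.\tag{3}$$
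The vector may be a plain stochastic gradient or the SVRG vector $\nabla f_i(y,\xi)-\nabla f_i(\tilde x,\xi)+\nabla f_i(\tilde x)$. As in [1], sample functions need not be smooth and $T$ does not count snapshots. The analysis in [1] corresponds to $\nu=1$ and $H=0$.

**Linear Protocols:** After any round $t$, the node may issue any number of requests $c\in\mathbb R^t$. An honest worker replies with
$$\Theta_i(c)=\sum_{s\le t}c_s\zeta_{i,s}.$$
Byzantine replies are arbitrary and need not agree with earlier ones. The node sees only an aggregate $\hat\Theta(c)$ of the $n$ replies. Let $\bar\Theta(c)$ be the average of the honest replies. We consider two kinds of aggregation.

*Robust rules.* A rule is $\rho$-robust if it always satisfies
$$\|\hat\Theta(c)-\bar\Theta(c)\|^2\le\frac{\rho}{|\mathcal G|}\sum_{i\in\mathcal G}\|\Theta_i(c)-\bar\Theta(c)\|^2.\tag{4}$$
Rules with $\rho=O(\alpha)$ exist when $\alpha$ is bounded away from $1/2$ [7].

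*The median test.* This is the third test of [1], scaled to the request. Let $\tau=K\sqrt{2R}\,\|c\|_2+H\|c\|_1$ for a parameter $R$. Choose a reply that is within $2\tau$ of more than $n/2$ replies, and average all replies within $4\tau$ of it. If no such reply exists, output zero. For this rule we assume, in the manner of [1], that $\|\zeta_{i,t}-\nabla f_i\|\le K$ and $\|\nabla f_i-\nabla f\|\le H$ hold surely for each $i\in\mathcal G$.

## III. Byzantine SVRG with Self-Reported Sums

Algorithm 1 takes $N=2^h$ steps of $B$ rounds each, so $T=NB$. Let $v(k)$ be the largest $p$ such that $2^p$ divides $k$. At step $k$, each worker sends one vector, its weighted sum over the last $2^{v(k)}$ steps. The node uses the aggregate of these sums to replace all earlier aggregates from the same steps.

Every aggregation error except the last is thus withdrawn later. An error then does harm only through the distance that the iterate moves before the withdrawal. The update of $z_k$ penalizes exactly these distances.

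**Algorithm 1** Byzantine SVRG with Self-Reported Sums

> **Input:** $x_0=z_0$, $N=2^h$, $B$, weights $\beta_0,\dots,\beta_h$. Let $A_k=k(k+1)/2$.
>
> **for** $k=1$ to $N$ **do**
>
> 1. Broadcast $y_k=(A_{k-1}x_{k-1}+kz_{k-1})/A_k$.
> 2. Worker $i$ draws $B$ vectors at $y_k$ and sets $g_{i,k}$ to $k$ times their average.
> 3. Worker $i$ sends $\Theta_{i,k}=g_{i,k}+\sum_{p<v(k)}\Theta_{i,k-2^p}$.
> 4. Aggregate the replies into $\hat\Theta_k$ and set $\hat g_k=\hat\Theta_k-\sum_{p<v(k)}\hat\Theta_{k-2^p}$.
> 5. Set $z_k=\big(\sum_{p\le v(k)}\beta_pz_{k-2^p}-\hat g_k\big)\big/\sum_{p\le v(k)}\beta_p$.
> 6. Set $x_k=(A_{k-1}x_{k-1}+kz_k)/A_k$.
>
> **end for**
>
> **Output:** $x_N$

Sums over $p$ start at $0$. Since $v(k-2^p)=p$ for $p<v(k)$, induction shows that $\Theta_{i,k}$ is the sum of $g_{i,j}$ over $k-2^{v(k)}<j\le k$. For each $p$, only the latest sum with $v(k)=p$ and the latest $z_k$ with $v(k)\ge p$ are needed. Each machine therefore keeps $O(h+1)$ vectors between steps.

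We define the error term $\epsilon(c)=\hat\Theta(c)-\bar\Theta(c)$. The analysis needs only that, for the $N$ requests of Algorithm 1,
$$\big(\mathbb E\|\epsilon(c)\|^2\big)^{1/2}\le\Delta\|c\|_2+\Gamma\|c\|_1.\tag{5}$$

**Lemma III.1.** *(a) A $\rho$-robust rule satisfies (5) with $\Delta=K\sqrt\rho$ and $\Gamma=H\sqrt\rho$.*

*(b) For the median test with $R=\ln(2nN/\delta)$, let $\Delta=8\alpha K\sqrt{2R}$ and $\Gamma=8\alpha H$. With probability at least $1-\delta$, all $N$ requests satisfy $\|\epsilon(c)\|\le\Delta\|c\|_2+\Gamma\|c\|_1$.*

*Proof.* The requests are fixed in advance. Let $m$ be the combination of the true gradients $\nabla f$ with coefficients $c$. For $i\in\mathcal G$, the difference $\Theta_i(c)-m$ is a sum of martingale differences plus the same combination of the vectors $\nabla f_i-\nabla f$.

(a) The right side of (4) can only grow if $\bar\Theta(c)$ is replaced by $m$. In root mean square over $i$ and the randomness, the martingale part is at most $K\|c\|_2$ and the other part is at most $H\|c\|_1$. Minkowski's inequality gives the claim.

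(b) By Pinelis' inequality [23], a sum of martingale differences in $\mathbb R^d$ with norms at most $d_s$ has norm above $(2R\sum_sd_s^2)^{1/2}$ with probability at most $2e^{-R}$. Hence, with probability at least $1-\delta$, every honest reply to every request is within $\tau$ of $m$.

In that case a median exists. Any median is within $2\tau$ of an honest reply, and so within $3\tau$ of $m$. All honest replies are therefore kept, and every kept reply is within $7\tau$ of $m$ and $8\tau$ of $\bar\Theta(c)$. At most an $\alpha$-fraction of the kept replies is Byzantine, so $\|\epsilon(c)\|\le8\alpha\tau$. □

To choose the weights, let $r=DN^{-3/2}$, $L'=Lr^{\nu-1}$, and
$$b=\frac{N^2K}{D}\sqrt{\frac2{nT}},\qquad b_p=\frac{N^2}{D}\Big(\frac{\Delta}{\sqrt T}+2^{(p-h)/2}\,\Gamma\Big).$$
Set $\beta_0=4L'+b+b_0$, and $\beta_p=b_p$ for $1\le p\le h$.

**Theorem III.2.** *If (5) holds, the output of Algorithm 1 satisfies*
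$$\mathbb E[f(x_N)-f(x^*)]\le\frac{5LD^{1+\nu}}{N^q}+\frac{3KD}{\sqrt{nT}}+\frac{2\Delta D\log_2(2N)}{\sqrt T}+7\Gamma D.\tag{6}$$
*For the median test, (6) holds with the expectation restricted to an event of probability at least $1-\delta$.*

Let $N_\gamma=(LD^{1+\nu}/\gamma)^{1/q}\ge1$, and take $N$ to be a power of two of order $N_\gamma$. The expected error is then at most $\gamma+7\Gamma D$ after
$$T=O\Big(N_\gamma+\frac{K^2D^2}{n\gamma^2}+\frac{\Delta^2D^2\log^2(2N_\gamma)}{\gamma^2}\Big)\tag{7}$$
rounds. The term $\Gamma D$ vanishes when $H=0$. When $H>0$, some residual error is unavoidable [6].

*Proof.* For $0\le p\le h$, define
$$V_p=\sum_{1\le k\le N,\ 2^p\mid k}\|z_k-z_{k-2^p}\|^2.$$

Convexity and (2) give $f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+L\|x-y\|^{1+\nu}$. The last term is at most $L'\|x-y\|^2+Lr^{1+\nu}$, as one sees by comparing $\|x-y\|$ with $r$. We apply this to $x_k-y_k=k(z_k-z_{k-1})/A_k$. Using $k^2\le2A_k$ and convexity at $x_{k-1}$ and $x^*$, we get
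$$A_kf(x_k)\le A_{k-1}f(x_{k-1})+kf(x^*)+k\langle\nabla f(y_k),z_k-x^*\rangle+2L'\|z_k-z_{k-1}\|^2+A_kLr^{1+\nu}.$$
Summing over $k$ yields
$$A_N\big(f(x_N)-f(x^*)\big)\le\sum_{k=1}^Nk\langle\nabla f(y_k),z_k-x^*\rangle+2L'V_0+NA_NLr^{1+\nu}.\tag{8}$$

Let $\epsilon_k$ be the aggregation error at step $k$. Write the honest average of the $g_{i,k}$ as $k\nabla f(y_k)+w_k$. Lines 3 and 4 give
$$k\nabla f(y_k)=\hat g_k-e_k-w_k,\qquad e_k=\epsilon_k-\sum_{p<v(k)}\epsilon_{k-2^p}.$$
We treat the three parts in turn.

Line 5 says that $\hat g_k=\sum_{p\le v(k)}\beta_p(z_{k-2^p}-z_k)$. We use the identity
$$2\langle z'-z,z-x^*\rangle=\|z'-x^*\|^2-\|z-x^*\|^2-\|z-z'\|^2.$$
For each $p$, the terms telescope along the multiples of $2^p$, so
$$\sum_k\langle\hat g_k,z_k-x^*\rangle=\sum_{p=0}^h\frac{\beta_p}2\Big(\|x_0-x^*\|^2-\|z_N-x^*\|^2-V_p\Big).\tag{9}$$

Each $\epsilon_j$ with $j<N$ is subtracted exactly once, at step $j+2^{v(j)}\le N$. Therefore
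$$\sum_k\langle e_k,x^*-z_k\rangle=\langle\epsilon_N,x^*-z_N\rangle+\sum_{j<N}\langle\epsilon_j,z_{j+2^{v(j)}}-z_j\rangle.$$
The increments with $v(j)=p$ are distinct terms of $V_p$. Young's inequality gives
$$\sum_k\langle e_k,x^*-z_k\rangle\le\sum_k\frac{\|\epsilon_k\|^2}{2b_{v(k)}}+\frac{b_h}2\|z_N-x^*\|^2+\sum_{p<h}\frac{b_p}2V_p.\tag{10}$$
Similarly,
$$\sum_k\langle w_k,x^*-z_k\rangle\le\sum_k\langle w_k,x^*-z_{k-1}\rangle+\sum_k\frac{\|w_k\|^2}{2b}+\frac b2V_0,\tag{11}$$
and the first sum on the right has mean zero.

We substitute (9)–(11) into (8). By the choice of the weights, $\|z_N-x^*\|^2$ and every $V_p$ receive nonpositive coefficients, and we drop them.

It remains to bound the second moments. By (3) and $|\mathcal G|\ge n/2$,
$$\sum_k\mathbb E\|w_k\|^2\le\frac{2N^3K^2}{nB}=b^2D^2.$$
A request with $v(k)=p$ has $\|c\|_2\le N\sqrt{2^p/B}$ and $\|c\|_1\le N2^p$. Thus (5) gives $\mathbb E\|\epsilon_k\|^2\le b_p^2D^22^p/N$, and there are at most $N/2^p$ such requests. We obtain
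$$A_N\,\mathbb E[f(x_N)-f(x^*)]\le D^2\Big(2L'+b+\sum_{p=0}^hb_p\Big)+NA_NLr^{1+\nu}.$$
Now (6) follows from $A_N\ge N^2/2$, from $\sum_{j\ge0}2^{-j/2}<3.5$, and from
$$L'D^2/N^2=NLr^{1+\nu}=LD^{1+\nu}/N^q.$$

For the median test, consider the modified run in which $\hat\Theta_k$ is replaced by the honest average whenever the bound of Lemma III.1(b) fails. This run satisfies (5), and hence (6). It coincides with the true run with probability at least $1-\delta$. □

**Corollary III.3.** *Let $\nu=1$, let $f$ be $\lambda$-strongly convex with $\kappa=L/\lambda$, and let $\gamma\le\lambda D^2/4$. With a $\rho$-robust rule, restarts of Algorithm 1 reach expected error $\gamma+O(\rho H^2/\lambda)$ after*
$$T=O\Big(\sqrt\kappa\log\frac{\lambda D^2}\gamma+\frac{K^2}{\lambda\gamma}\Big(\frac1n+\rho\log^2(2\kappa)\Big)\Big)$$
*rounds.*

*Proof.* The proof above uses the initial point only through $\mathbb E\|x_0-x^*\|^2\le D^2$. Let $D_0=\max\{D,84\Gamma/\lambda\}$ and $D_j^2=2^{-j}D_0^2$. Run $j$ starts at the previous output and uses the parameter $D_j$.

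While $D_j\ge84\Gamma/\lambda$, the last term of (6) is at most $\lambda D_j^2/12$. A choice $N=\Theta(\sqrt\kappa)$ gives the same bound for the first term. The two middle terms together obey it as well, after
$$O\Big(N+\frac{K^2/n+\Delta^2\log^2(2\kappa)}{\lambda^2D_j^2}\Big)$$
rounds. The output then has expected error at most $\lambda D_j^2/4$, and so has mean squared distance at most $D_{j+1}^2$ from $x^*$. We stop once $\lambda D_j^2/4\le\gamma$ or $D_{j+1}<84\Gamma/\lambda$, and sum the costs of the runs. □

Taking $\gamma=\varepsilon^2/(2L)$ gives expected gradient norm $\varepsilon+O(\sqrt{\kappa\rho}\,H)$ after $\tilde O(\sqrt\kappa+\kappa(\rho+1/n)K^2/\varepsilon^2)$ rounds. The bound in [11, Table 1] has the same residual error, with $\kappa^{3/2}$ in place of $\kappa$ in the stochastic terms.

## IV. Lower Bounds

We now take $H=0$ and $x_0=0$. The results cover every deterministic linear protocol. They also cover every randomized one whose points lie in the span of the earlier aggregates, which is the condition used in [11].

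We say that a protocol *reaches accuracy $\gamma$ at tolerance $\Delta$* if its expected error is at most $\gamma$ for every $d$, every admissible $f$, and all aggregates that satisfy
$$\Big\|\hat\Theta(c)-\sum_sc_s\nabla f(y_s)\Big\|\le\Delta\|c\|_2.\tag{12}$$
In this section $y_s$ is the point of round $s$. Both kinds of aggregation force a protocol to cope with (12), with the $\Delta$ of Lemma III.1 up to a constant.

*The median test.* Let the honest workers be noise-free, so that all of them send $m=\sum_sc_s\nabla f(y_s)$. Let $\alpha n$ Byzantine workers send $m+\epsilon/\alpha$, where $\|\epsilon\|\le\alpha\tau$. All replies are within $\tau$ of each other, so all are kept and the aggregate is $m+\epsilon$. An actual attack thus produces any aggregate allowed by (12) with $\Delta=\alpha K\sqrt{2R}$.

*A rule known only through (4).* Suppose that $n\ge3$ and $\rho\ge8/n$. Give each pair $(i,t)$ an extra coordinate that $f$ ignores, and let the noise of $\zeta_{i,t}$ be $\pm K$ in that coordinate. The right side of (4) is then at least $\rho K^2\|c\|_2^2/2$. The honest average noise lies in the extra coordinates and has squared norm $K^2\|c\|_2^2/|\mathcal G|\le\rho K^2\|c\|_2^2/4$. Hence (4) permits any aggregate in the original coordinates that obeys (12) with $\Delta=K\sqrt\rho/2$.

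We say that a protocol has a *single time scale* if, for some $\ell\le T$ and a constant $Q$, every request issued after round $t$ satisfies
$$\|c\|_1^2\le Q\ell\,\|c\|_2^2,\qquad\|c\|_2^2\ge\frac{t\ell}{QT}\,\|c\|_\infty^2.\tag{13}$$
Mini-batches of size $\ell$ satisfy (13) with $Q=1$. So does the running sum $\Theta_i$ of [1], with $\ell=T$. Worker momentum has $c_s=(1-\theta)^{t-s}$, for which $\|c\|_1\le\min\{t,1/\theta\}\le3\|c\|_2^2$. It satisfies (13) with $Q=3$ and $\ell=\min\{T,1/\theta\}$.

**Theorem IV.1.** *Let $N\ge1$ be an integer with $48\gamma N^q\le LD^{1+\nu}$. Every protocol that reaches accuracy $\gamma$ at tolerance $\Delta$ has*
$$T\ge N\qquad\text{and}\qquad T\ge\frac{\Delta^2D^2\ln^2(N+1)}{360\,\gamma^2}.\tag{14}$$
*If the protocol has a single time scale, then also*
$$T\ge\frac{\Delta^2D^2\sqrt N}{72\,Q\,\gamma^2}.\tag{15}$$

For small $\gamma$, we may take $N=\Theta(N_\gamma)$. The term $K^2D^2/(n\gamma^2)$ is necessary even without Byzantine workers [2], [20], so (7) is optimal up to constants. The bound (15) has order $\gamma^{-9/4}$ for $\nu=1$ and $\gamma^{-3}$ for $\nu=0$.

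The proof rests on the following lemma, in which the adversary reveals new directions according to a schedule $\sigma$.

**Lemma IV.2.** *Let $N$ be as in Theorem IV.1. Let $a_0\ge\dots\ge a_{N-1}\ge0$ have sum $C=3\gamma\sqrt{2N}/D$, and set $a_j=0$ for $j\ge N$. Let $\sigma:[T+1]\to[N]$ be nondecreasing. For every protocol, there are an admissible $f$ and aggregates such that the output has error greater than $\gamma$. For each request $c$ issued after round $t$, these aggregates satisfy*
$$\Big\|\hat\Theta(c)-\sum_sc_s\nabla f(y_s)\Big\|^2\le\sum_{l\ge\sigma(t+1)}\Big(\sum_{s\le t}|c_s|\,a_{l-\sigma(s)}\Big)^2.\tag{16}$$

*Proof.* For $j\in[N]$, let $h_j\in\mathbb R^{2N}$ have the entries $a_0,\dots,a_{N-1}$ in positions $j,\dots,j+N-1$, and zeros elsewhere. With $\Lambda=48\gamma N^2/D^2$, define
$$F(x)=\max\Big\{0,\ \max_{j\in[N]}\Big[\langle h_j,x\rangle+3\gamma\Big(1-\frac j{2N}\Big)\Big]\Big\},\qquad f_0(x)=\min_{x'}\Big\{F(x')+\frac\Lambda2\|x-x'\|^2\Big\}.$$
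The function $F$ is convex and $C$-Lipschitz. Its Moreau envelope $f_0$ is therefore convex, and $\nabla f_0$ is $\Lambda$-Lipschitz with norm at most $C$. Also, $F-C^2/(2\Lambda)\le f_0\le F$, and $\nabla f_0(x)\in\partial F(x')$ for a point $x'$ with $\|x'-x\|\le C/\Lambda$. Note that $C^2/\Lambda=3\gamma/(8N)$.

Condition (2) holds because
$$(2C)^{1-\nu}\Lambda^\nu\le48\gamma N^q/D^{1+\nu}\le L.$$
The point $-D(2N)^{-1/2}(1,\dots,1)$ has norm $D$, and $F$ vanishes there. It thus minimizes $f_0$, with value $0$.

Suppose that the coordinates of $x$ vanish from position $k\le N$ on. Then $|\langle h_j,x'\rangle|\le3\gamma/(8N)$ for all $j\ge k$. Consecutive offsets in $F$ differ by $3\gamma/(2N)$, so no piece $j>k$ is active at $x'$. Hence $\nabla f_0(x)$ is a convex combination of $0,h_1,\dots,h_k$. This gives
$$0\le[\nabla f_0(x)]_l\le a_{l-k}\quad(l\ge k),\qquad f_0(x)\ge\frac{3\gamma}2-\frac{3\gamma}{16}>\gamma.\tag{17}$$

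Let $d=T+2N+1$ and $f(x)=f_0(\langle u_1,x\rangle,\dots,\langle u_{2N},x\rangle)$, with orthonormal vectors $u_l$. After round $t$, the adversary answers a request $c$ with the projection of $\sum_sc_s\nabla f(y_s)$ onto the span of $\{u_l:l<\sigma(t+1)\}$. Write $y_{T+1}$ for the output. We arrange that
$$\langle u_l,y_t\rangle=0\quad\text{whenever }l\ge\sigma(t).\tag{18}$$

Under the span condition, (18) holds for any fixed choice of the $u_l$. For a deterministic protocol, we choose them as the run proceeds. The vectors with $l<\sigma(1)$ are chosen at the start. Once $y_t$ is named, those with $\sigma(t)\le l<\sigma(t+1)$ are chosen orthogonal to $y_1,\dots,y_t$ and to the vectors already chosen. The remaining ones are chosen in the same way after the output.

Each aggregate depends only on vectors chosen before it is issued, so the run is consistent with the final $f$. Both claims now follow from (17) and (18). □

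*Proof of Theorem IV.1.* Whenever the right side of (16) is at most $\Delta^2\|c\|_2^2$ for all requests, the protocol fails. We make four choices of $a$ and $\sigma$.

If $T<N$, take $a=(C,0,\dots,0)$ and $\sigma(t)=t$. The right side of (16) is zero. Hence $T\ge N$.

Next, take $a_j=a_0/(j+1)$ for $j<N$, so that $a_0\le C/\ln(N+1)$. Let $B=\lceil T/N\rceil$ and $\sigma(t)=\min\{\lceil t/B\rceil,N\}$. Fix a request issued after round $t$, and let $k=\sigma(t+1)$. For $j\ge0$, let $\omega_j$ be the sum of $|c_s|$ over the rounds $s\le t$ with $\sigma(s)=k-j$. Each such sum has at most $B$ terms, so $\|\omega\|_2^2\le B\|c\|_2^2$.

Hilbert's inequality [24] states that the matrix $\big(1/(i+j+1)\big)_{i,j\ge0}$ has operator norm at most $\pi$. Writing $l=k+i$, the right side of (16) is at most
$$a_0^2\sum_{i\ge0}\Big(\sum_{j\ge0}\frac{\omega_j}{i+j+1}\Big)^2\le\pi^2a_0^2B\|c\|_2^2\le\frac{36\pi^2\gamma^2T}{D^2\ln^2(N+1)}\|c\|_2^2,$$
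where we used $NB\le2T$. Since $36\pi^2<360$, this proves (14).

Now assume (13). Apply the lemma with $1$ in place of $N$. The error of an aggregate is at most $3\sqrt2\,\gamma\|c\|_1/D\le3\gamma\sqrt{2Q\ell}\,\|c\|_2/D$. Success therefore requires
$$\sqrt\ell>\frac{\Delta D}{3\gamma\sqrt{2Q}}.\tag{19}$$

Finally, take $a=(C,0,\dots,0)$ and $\sigma(t)=\lceil N\sqrt{t/(T+1)}\,\rceil$. Only the rounds $s\le t$ with $\sigma(s)=\sigma(t+1)$ contribute to (16). They satisfy $\sqrt{t+1}-\sqrt s<\sqrt{T+1}/N$, so there are at most $4\sqrt{tT}/N$ of them. By (13), the error of an aggregate is at most
$$\frac{4C\sqrt{tT}}N\|c\|_\infty\le\frac{12\gamma T\sqrt{2Q}}{D\sqrt{N\ell}}\|c\|_2.$$
Success requires $T>\Delta D\sqrt{N\ell}/(12\gamma\sqrt{2Q})$. Together with (19), this gives (15). □

We can now compare with the full filter for $\nu=1$. Its Byzantine term is $O(\alpha^2K^2D^2R/\gamma^2)$, where $R$ is the logarithm of the union bound [2]. By Theorems III.2 and IV.1, the optimal Byzantine term with the median test alone is
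$$\Theta\Big(\frac{\alpha^2K^2D^2R}{\gamma^2}\,\log^2\frac{LD^2}{\gamma}\Big).$$
Keeping the scalars $\Xi_i$ at the node would not stop this attack. By (18), the Byzantine replies differ from the honest ones only in directions orthogonal to all points named so far. All workers would thus have the same $\Xi_i$.

## V. Conclusion

We determined the value of the records that Byzantine SVRG keeps at the central node. If workers report dyadic sums, a memoryless aggregation rule attains the accelerated rate and the optimal honest noise term, and it loses a factor $\log^2(1/\gamma)$ in the Byzantine term. This loss is unavoidable for linear protocols, and it becomes polynomial when only one time scale is used. The lower bounds do not cover nodes that inspect individual replies, nonlinear worker messages, or methods that exploit smooth sample functions. We leave open whether nonlinear messages can remove the logarithm.
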